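# Patch Pursuit: Polynomial-Time Compressed Sensing of Signals with Low Patch Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum complexity pursuit recovers a structured signal from few linear measurements without being told what the structure is, but it minimizes Kolmogorov complexity and cannot be run. How much of this universality survives in polynomial time, for real signals that are only approximately structured? We define the *patch complexity* of a signal or image. It is small when the patches at every scale fall into few groups of low rank, with the groupings nested across scales. Sparse vectors, low-rank matrices, tensor trains, piecewise polynomials and Lempel–Ziv compressible sequences all have small patch complexity.

We give one random matrix with $O(\kappa\epsilon^{-3}\log^7n)$ rows and one decoder that uses polynomially many arithmetic operations. For each fixed $x\in\mathbb R^n$, the expected squared error exceeds that of the best approximation of patch complexity $\kappa$ by at most $\epsilon\|x\|^2$. The decoder knows neither the groups nor their ranks, and the linear dependence on $\kappa$ is necessary. When the ranks are bounded by a known constant, we also obtain a $(1+\epsilon)$ relative error guarantee, up to a term that decays exponentially in the number of measurement rounds. The matrices consist of random signs with random column gains; the results do not cover i.i.d. Gaussian matrices.

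## I. Introduction

A compressed sensing decoder is usually designed for one kind of structure. Some kinds that occur in practice are as follows.

i. *Sparsity.* Few entries are nonzero.

ii. *Low rank.* The signal is a matrix of small rank, or a tensor whose unfoldings have small rank.

iii. *Piecewise regularity.* Between a few unknown breakpoints, the signal is a polynomial or a sum of a few sinusoids.

iv. *Repetition.* Parts of the signal reappear at unknown positions. Lempel–Ziv compression and nonlocal image models exploit this structure.

Jalali and Maleki [1] asked for one notion of simplicity behind the many signal models, and for one decoder that exploits it. Their decoder, minimum complexity pursuit (MCP), returns the solution of the measurement equations whose quantization has the least Kolmogorov complexity. MCP is not computable, and [1] closes with the problem of finding an implementable substitute.

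A computable complexity measure is not enough for this, since the decoder would still search exponentially many signals. A useful substitute must also tolerate model mismatch. An arbitrarily small perturbation can destroy every exact repetition in a real signal, so the decoder should compete with the best simple *approximation* of the signal.

We give such a substitute for a complexity measure that covers all four structures above. A single polynomial-time decoder competes, up to an additive error $\epsilon\|x\|^2$, with every signal of a given patch complexity. For groups of bounded rank, which include sparsity, repetition and piecewise polynomials of bounded degree, it can be iterated to give a relative error guarantee. The decoder never finds the groups; they appear only in the analysis.

Section II fixes notation and Section III defines patch complexity. Section IV states the results and the algorithm. Section V treats examples, and Section VI discusses earlier work. The proofs are in Sections VII and VIII.

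## II. Definitions

Fix a spatial dimension $D\ge1$. Signals are real vectors indexed by $\Gamma=(\mathbb Z/N\mathbb Z)^D$, where $N=2^L\ge2$ and $n=N^D$. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $D$, and $\log$ has base 2. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. Running time counts arithmetic operations and comparisons on real numbers.

A *scale* is a number $\ell\in\{1,2,4,\dots,N\}$. The *patch* of $x$ at position $i\in\Gamma$ and scale $\ell$ is
$$x_i^\ell=(x_{i+j})_{j\in\{0,\dots,\ell-1\}^D}.$$
Note that $\sum_i\|x_i^\ell\|^2=\ell^D\|x\|^2$. For $\ell>1$, this patch is made up of the $2^D$ *subpatches* at scale $\ell/2$ and positions $i+\sigma\ell/2$, $\sigma\in\{0,1\}^D$.

At scale $\ell$, we tile $\Gamma$ by the aligned cubes of side $\ell$ and call them *blocks*. The block containing $i$ is $b(i)$. The *load* $M(\tau)$ of a set $\tau\subseteq\Gamma$ is the largest number of its elements in one block.

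## III. Patch complexity

**Definition 1.** Let $w,r\ge1$ be integers. A *description* of $u$ with *width* $w$ and *rank* $r$ is a partition of $\Gamma$ into *groups* at each scale $\ell$, with three properties.

- (a) If $i,i'$ share a group at scale $\ell>1$, then $i+\sigma\ell/2$ and $i'+\sigma\ell/2$ share a group at scale $\ell/2$, for every $\sigma\in\{0,1\}^D$.
- (b) For every group $\tau$, the patches $u_i^\ell$, $i\in\tau$, span a space of dimension at most $r$.
- (c) The loads of the groups at scale $\ell$ sum to at most $w\ell^D$.

Let $\mathcal S(w,r)$ be the set of signals with such a description. The *patch complexity* of $u$ is the least $wr^2$ for which $u\in\mathcal S(w,r)$. Let $\mathcal S(\kappa)$ be the set of signals with patch complexity at most $\kappa$.

If all loads equal one, (c) just bounds the number of groups. The factor $\ell^D$ is natural, because a single spike is seen by $\ell^D$ patches. The members of a group may lie anywhere in $\Gamma$. Both $\mathcal S(w,r)$ and $\mathcal S(\kappa)$ are closed under scalar multiplication and contain the constant signals.

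The next proposition explains the product $wr^2$.

**Proposition 1.** Let $D=1$, $w\ge5$ and $(w-4)r^2\le n$. Suppose that a random $d\times n$ matrix and an arbitrary decoder achieve $\mathrm E\|u-\hat u\|^2\le\|u\|^2/2$ for every $u\in\mathcal S(w,r)$. Then $d\ge(w-4)r^2/2$.

*Proof.* Put $s=(w-4)r$. We claim that every signal supported on $I=[0,sr)$ belongs to $\mathcal S(w,r)$. For $\ell\le r$, use a single group. For $\ell>r$, group the patches inside $I$ by their position modulo $s$, and put the patches disjoint from $I$ in one group. The at most $2\ell$ remaining patches are singletons.

Property (a) is clear, and (b) holds because each group inside $I$ has at most $r$ members. For $\ell>r$, the total load is at most $s\lceil\ell/s\rceil+3\ell\le w\ell$. This proves the claim.

Now let $u$ be standard Gaussian on $I$. Given any $d$ linear measurements, every decoder has expected squared error at least $sr-d$, whereas $\mathrm E\|u\|^2=sr$. ∎

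Patch complexity can be much larger than Kolmogorov complexity. A standard argument shows that some such restriction is needed if one-way functions exist. In that case there are pseudorandom $n$-bit strings generated from $n^{0.01}$ bits [24]. Consider $o(n/\log n)$ measurements with polynomially bounded integer coefficients. They carry $o(n)$ bits, so they cannot yield a truly random string to within squared error $n/100$, except with vanishing probability. A scheme that did this for all outputs of the generator in polynomially many bit operations would therefore break the generator.

## IV. Our contribution

We observe $y=Ax_o$, where $x_o\in\mathbb R^n$ is arbitrary and fixed. In the following statements, $A$ is a random $d\times n$ matrix with integer entries of magnitude at most $\lceil\sqrt n\rceil$. It is drawn in advance, independently of $x_o$, and expectations are over $A$.

**Theorem 1.** For every $\kappa\ge1$ and $\epsilon\in(0,1)$, there are a random matrix with
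$$d=O(\kappa\,\epsilon^{-3}\log^7n)$$
rows and a decoder with running time $n^{O(1)}$ such that, for every $x_o\in\mathbb R^n$,
$$\mathrm E\|x_o-\hat x_o\|^2\le\inf_{u\in\mathcal S(\kappa)}\|x_o-u\|^2+\epsilon\|x_o\|^2 .$$

The same matrix and decoder serve all widths and ranks with $wr^2\le\kappa$, and the exponent of the running time does not depend on them. By Proposition 1, for $D=1$, $\kappa\le n$ and fixed $\epsilon\le1/2$, the number of rows is optimal up to the logarithmic factor.

Theorem 1 extends to mixtures of different structures, provided the components do not cancel too strongly.

**Corollary 1.** With $d=O(\kappa\epsilon^{-8}\log^7n)$ and time polynomial in $n$ and $1/\epsilon$, one can achieve
$$\mathrm E\|x_o-\hat x_o\|^2\le\Big\|x_o-\sum_ju_j\Big\|^2+\epsilon\|x_o\|^2+\epsilon\Big(\sum_j\|u_j\|\Big)^2$$
for every $x_o$ and every finite family of signals $u_j\in\mathcal S(\kappa)$.

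When $x_o$ is very close to a simple signal, the term $\epsilon\|x_o\|^2$ dominates. The second theorem makes it exponentially small, in polynomial time for each fixed rank.

**Theorem 2.** For all integers $w,r,m\ge1$ and every $\epsilon\in(0,1)$, there are a random matrix with
$$d=O\big(wr^8(m+\epsilon^{-3})\log^7n\big)$$
rows and a decoder with running time $m\,n^{O(r)}$ such that, for every $x_o\in\mathbb R^n$,
$$\mathrm E\|x_o-\hat x_o\|^2\le(1+\epsilon)\inf_{u\in\mathcal S(w,r)}\|x_o-u\|^2+4^{-m}\|x_o\|^2 .$$

For comparison, the mismatch theorem of [1] gives the decoder a bound on the approximation error, and its proof amplifies that error by a factor of order $\sqrt{n/d}$.

Both theorems use the same procedure, which we call a *round* of patch pursuit. A round has parameters $\kappa$ and $\eta\in(0,1)$, and it improves an initial estimate $x'$. It runs in one of two modes.

- In a *cold start*, $x'=0$ and we set $\nu=1$.
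- In a *warm start*, $x'$ is arbitrary, a rank $r$ is given, and we set $\nu=r+1$.

For sufficiently large constants $C_1$ and then $C_2$, put
$$T=\lceil C_1\nu^2\eta^{-1}\log^2n\rceil,\qquad \theta^{-2}=\lceil C_1\nu^2\kappa\eta^{-2}\log^3n\rceil,\qquad q=\lceil C_2\nu^2\theta^{-2}\log n\rceil. \tag{1}$$

**Measurements.** At each scale, take $T$ batches of $q$ measurements. All batches are independent. For one batch, draw independent variables $\omega_b$, uniform on $(0,1]$, and give block $b$ the gain
$$a_b=\Big\lceil\sqrt{\min(1/\omega_b,\,n)}\Big\rceil .$$
Let $b^+\subseteq\Gamma$ be the set of coordinates covered by the patches with positions in $b$. Each coordinate lies in at most $2^D$ of the sets $b^+$. Let $\Lambda$ be diagonal with $\Lambda_{jj}=\max\{a_b:j\in b^+\}$. The batch is $G\Lambda x_o$, where $G$ is a $q\times n$ matrix of independent uniform signs. The decoder knows $G$ and the gains.

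**Decoder.** Write $\rho=x_o-x'$. Process the scales in increasing order, and at each scale process the batches $t=1,\dots,T$. Batch $t$ produces an estimate $f_i^t$ of $\rho_i^\ell$ for every $i\in\Gamma$. It uses a family $\mathcal T_t$ of *test subspaces*, of three kinds:

1. the lines spanned by the estimates $f_j^{s}$, $j\in\Gamma$, $s<t$, at the current scale;
2. in a warm start only, the spans of all sets of at most $r+1$ patches of $x'$ at the current scale;
3. the members of $\mathcal D_{\ell/2}$, placed in any one of the $2^D$ subpatches and extended by zero. At $\ell=1$, use the whole line $\mathbb R$ instead.

Here the *dictionary* $\mathcal D_\ell$ consists of the subspaces of kinds 1 and 2 after all $T$ batches at scale $\ell$. Every test subspace has dimension at most $\nu$.

By linearity the decoder knows $G\Lambda\rho$. It computes
$$Y=\frac1q\Lambda^{-1}G^{\mathsf T}G\Lambda\rho,\qquad \lambda_i=\frac{\theta\,\|G\Lambda\rho\|}{\sqrt q\;a_{b(i)}} .$$
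Let $P_{\mathcal V}$ denote orthogonal projection onto $\mathcal V$. For each $i$, start from $f=0$. As long as some $\mathcal V\in\mathcal T_t$ satisfies $\|P_{\mathcal V}(Y_i^\ell-f)\|>3\lambda_i$, and for at most $q$ steps, set
$$f\leftarrow f+P_{\mathcal V}(Y_i^\ell-f). \tag{2}$$
The result is $f_i^t$.

At the last scale, every patch is a cyclic shift of the whole signal. Define weights that sum to one by
$$\beta_t\ \propto\ t\sum_{s=t+1}^T\frac1{s+1},\qquad t=1,\dots,T. \tag{3}$$
Shift each vector $\sum_t\beta_tf_i^t$ back into place, average over $i$, and add $x'$. This is the output $\hat x_o$ of the round.

The purpose of the gains is as follows. Suppose that a pattern occurs in $k$ different blocks. Averaging its occurrences would divide the noise variance by $k$, but we do not know where they are. One of these blocks, however, typically has $a_b^2$ of order $k$. That occurrence alone is then observed about as accurately as the average would have been. All the gains together raise the expected signal energy by only a factor $O(\log n)$.

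## V. Applications

In each example we exhibit a description. The decoder of Theorem 1 is the same for all of them.

### A. Sparsity

Let $u$ be $k$-sparse. Make each patch that meets the support a singleton, and put all other patches in one group. This shows that $u\in\mathcal S(k+1,1)$. Theorem 2 therefore competes with the best $k$-term approximation, which also covers the $\ell_p$ balls considered in [1].

### B. Piecewise polynomials and sinusoids

Let $D=1$. Suppose that $\{0,\dots,n-1\}$ splits into $k$ intervals, and that on each interval $u$ obeys its own constant-coefficient linear recurrence of order at most $r$. Examples are polynomials of degree less than $r$ and sums of $\lfloor r/2\rfloor$ sinusoids with arbitrary frequencies.

Form one group from the patches inside each interval, and leave the at most $k\ell$ other patches as singletons. Within an interval, a patch is a fixed linear function of its first $r$ entries. Hence $u\in\mathcal S(2k,r)$. Smooth functions are covered through their piecewise polynomial approximations.

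### C. Low-rank matrices and tensor trains

Let $D=1$, and group the positions at scale $\ell$ by their residue modulo $s_\ell$. If the $s_\ell\le n$ are nondecreasing powers of two, then (a) holds and the total load is $\max(s_\ell,\ell)$.

Let $u$ list the rows of a $p\times p$ matrix of rank at most $k$, where $k\le p$ are powers of two. Take
$$s_\ell=1\quad(\ell\le k),\qquad s_\ell=p\quad(k<\ell\le p),\qquad s_\ell=p^2/k\quad(\ell>p).$$
In the first range, a patch has at most $k$ entries. In the second, the patches of a group occupy fixed columns in at most two consecutive rows, so they span at most $2k$ dimensions. In the third, a group has $k$ members. Thus $u\in\mathcal S(p/k,2k)$. The patch complexity is at most $4pk$, which is the order of the number of degrees of freedom.

A binary tensor train of rank $k$ is a signal whose aligned patches span at most $k$ dimensions at every scale. Taking $s_\ell=\ell$ puts it in $\mathcal S(1,2k)$.

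### D. Lempel–Ziv compressible sequences

Let $D=1$, and let $z$ be an integer such that $u$ has at most $z\ell$ distinct substrings of each length $\ell$. This holds if $u$ has an LZ77 parse with $z$ phrases or a grammar of size $z$ [12]. The symbols may be arbitrary real numbers. We show that $u\in\mathcal S(2z+2,1)$.

Make the $\ell$ patches that contain the last coordinate singletons, and group the others by equality. Properties (a) and (b) hold, and there are at most $(z+1)\ell$ groups. At $\ell=n$ the total load is $n$.

For $\ell<n$ and a group $\tau$, put $c(i)=|\tau\cap[i,i+\ell)|$. As $i$ increases through $\tau$, the count $c(i)$ falls by at most one at each step. It ends at 1, and it is at least $M(\tau)$ somewhere, so it takes at least $M(\tau)$ values. Two elements of $\tau$ that share a group at scale $2\ell$ have the same count. Hence $\tau$ splits into at least $M(\tau)$ groups at scale $2\ell$, and the total load at scale $\ell$ is at most $2(z+1)\ell$.

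Consequently, $O(z(m+\epsilon^{-3})\log^7n)$ linear measurements of any real signal suffice to match, in polynomial time, the distortion of its best *lossy* $z$-phrase Lempel–Ziv representation. The match is in expectation, up to the factor $1+\epsilon$ and the term $4^{-m}\|x_o\|^2$.

### E. Repeated objects in images

Let $D$ be arbitrary. Let $u$ consist of $k$ translates of an unknown template of side $s$, each with its own amplitude. Assume that their positions are at least $2s$ apart in the maximum norm.

For $\ell\le s$, a patch meets at most one copy, and we group these patches by their offset from that copy. This gives at most $(2s)^D$ groups of rank at most one and load one. For $\ell>s$, the at most $k(2\ell)^D$ patches that meet a copy are singletons. At each scale the remaining patches form one group.

The patch complexity is therefore $O(k+s^D)$, while the number of nonzero entries may be $ks^D$.

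## VI. Related work

Recovery by minimum Kolmogorov complexity was studied for binary signals in [3] and for real signals in [1], [2]. Those results cover a much larger class than ours with fewer measurements, but they give no algorithm. For stationary sources, Jalali and Poor [4] and Zhu, Baron and Duarte [5] replace Kolmogorov complexity by empirical entropy. They give no polynomial bound on the time needed for the resulting optimization.

The closest algorithmic work is the compression-based gradient descent of Beygi, Jalali, Maleki and Mitra [6]. Its analysis assumes that the compression code computes the nearest codeword, exactly or within a uniform additive error. No such projection is assumed here. Nonlocal low-rank recovery [7] and denoising-based message passing [8] exploit groups of similar patches with much empirical success. Definition 1 is a multiscale version of the model in [7]. We know of no earlier polynomial-time guarantee like Theorems 1 and 2 when the groups are unknown and arbitrarily placed.

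Specialized sketches exist for sparse vectors [9], low-rank matrices [10] and tensor trains [11]. We do not improve their bounds on their own classes. In particular, [10] achieves relative error for every matrix rank. For repetitive strings, Fici, Prezza and Venturini [13] give efficient exact reconstruction from adaptive substring queries, which is a different measurement model.

Several ingredients of the proofs are borrowed. The random gains are a form of precision sampling [14], and the analysis couples them with leverage-score sampling [15]. Step (2) is matching pursuit [16], used as in [17] to build a vector that a family of tests cannot distinguish from the target. Growing a short list of candidates one scale at a time is in the spirit of [18] and of the improper learner for matrix product states in [19]. Lemma 2 uses the usual Frank–Wolfe step sizes, Corollary 1 uses the relaxed greedy argument of [20], and Lemma 4 uses a barycentric spanner [21].

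## VII. Proof of Theorem 1

We prove the following statement for both modes. The warm start needs one additional lemma, which is proved in Section VIII.

**Proposition 2.** Fix $x_o$ and $x'$, and assume that $\kappa\le n$ and $\eta\ge1/n$. Let $u\in\mathcal S(w,r)$ with $wr^2\le\kappa$, where in a warm start $r$ is the rank given to the decoder. A round uses $O(\nu^6\kappa\eta^{-3}\log^7n)$ measurements and time $n^{O(\nu)}$, and
$$\mathrm E\|x_o-\hat x_o\|^2\le\|x_o-u\|^2+\eta\,\mathcal E,\qquad\text{where }\ \mathcal E=\|x_o-u\|^2+\|x_o-x'\|^2 .$$

The assumptions on $\kappa$ and $\eta$ cost nothing. If either fails, the bound allows $n$ measurements, and we can measure $x_o$ directly.

The measurement count is $qT(L+1)$. There are $O(nT+n^\nu)$ test subspaces per batch, which gives the running time. It remains to prove the error bound.

We use two published facts.

**(F1)** If $G$ is a $q\times n$ matrix of independent uniform signs, $v,v'$ are fixed and $0<\delta\le1/2$, then
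$$\mathrm P\big(|\langle Gv,Gv'\rangle/q-\langle v,v'\rangle|>\delta\|v\|\|v'\|\big)\le4e^{-q\delta^2/8}.$$
This follows from the tail bounds of [22] by polarization.

**(F2)** Let $K$ be a sum of independent positive semidefinite matrices of order at most $n$, each with operator norm at most one. Then $\mathrm E\|K\|_{\rm op}\le(e-1)\|\mathrm EK\|_{\rm op}+\ln n$ [23, Theorem 5.1.1].

### A. Three lemmas

For a family $\mathcal T$ of subspaces, define
$$\|v\|_{\mathcal T}=\inf\Big\{\sum_k\|v_k\|:\ v=\sum_kv_k,\ \text{each }v_k\text{ lies in a member of }\mathcal T\Big\}.$$
This function is subadditive and homogeneous, and it can only decrease when $\mathcal T$ grows. For a matrix, $\|\cdot\|_{\mathcal T}^2$ denotes the sum of $\|\cdot\|_{\mathcal T}^2$ over its columns.

**Lemma 1 (One batch).** Condition on the earlier batches. Except with probability $\eta/(50n^3T(L+1))$, the following hold for all $i\in\Gamma$ and all $v$ with $\|v\|_{\mathcal T_t}<\infty$:
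$$\|f_i^t-\rho_i^\ell\|\le\|\rho_i^\ell\|,\qquad |\langle f_i^t-\rho_i^\ell,v\rangle|\le\frac{8\theta\|\Lambda\rho\|}{a_{b(i)}}\,\|v\|_{\mathcal T_t}. \tag{4}$$

*Proof.* Condition also on the gains. For a unit vector $v$ supported on patch $i$, we have $\|\Lambda^{-1}v\|\le1/a_{b(i)}$ and
$$\langle Y-\rho,v\rangle=\langle G\Lambda\rho,G\Lambda^{-1}v\rangle/q-\langle\Lambda\rho,\Lambda^{-1}v\rangle .$$
Apply (F1) with $\delta=\theta/(2\sqrt\nu)$, letting $v$ range over an orthonormal basis of each test subspace at each position. Apply it also to the pair $(\Lambda\rho,\Lambda\rho)$. There are $n^{O(\nu)}$ applications, and each fails with probability at most $4\exp(-C_2\nu\log n/32)$. For large $C_2$, outside an event of the stated probability,
$$\frac{\theta\|\Lambda\rho\|}{2a_{b(i)}}\le\lambda_i\le\frac{2\theta\|\Lambda\rho\|}{a_{b(i)}},\qquad \|P_{\mathcal V}(Y_i^\ell-\rho_i^\ell)\|\le\lambda_i\quad\text{for all }i\text{ and }\mathcal V\in\mathcal T_t .$$

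A step (2) changes only the $\mathcal V$-component of $f-\rho_i^\ell$. The norm of this component exceeds $2\lambda_i$ before the step and is at most $\lambda_i$ after it. So each step lowers $\|f-\rho_i^\ell\|^2$ by more than $3\lambda_i^2$, which proves the first bound.

Since $\|\Lambda\rho\|\ge a_{b(i)}\|\rho_i^\ell\|$, we have $\lambda_i\ge\theta\|\rho_i^\ell\|/2$. The loop therefore stops within $2\theta^{-2}<q$ steps. At that point $\|P_{\mathcal V}(f-\rho_i^\ell)\|\le4\lambda_i$ for every $\mathcal V\in\mathcal T_t$, and the second bound follows. ∎

**Lemma 2 (Averaging).** Let $X,H,V_1,\dots,V_T$ be points of a Euclidean space, with $T\ge2$. Put $Z_t=\frac{2}{t(t+1)}\sum_{s\le t}sV_s$ and $c_t=t(t-1)/(t+1)$, and let $\bar c_t=c_t/\sum_{s\le T}c_s$. With the weights (3),
$$\Big\|X-\sum_t\beta_tV_t\Big\|^2\le\|X-H\|^2+2\sum_{t=2}^T\bar c_t\langle Z_{t-1}-H,V_t-X\rangle+\frac{12}{T^2}\sum_{t=1}^T\|V_t-H\|^2 .$$

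*Proof.* Put $g_t=Z_t-H$, $\xi_t=\langle g_{t-1},V_t-X\rangle$ and
$$\Delta_t=\|X-Z_t\|^2-\|X-H\|^2=\|g_t\|^2-2\langle g_t,X-H\rangle .$$
For $t\ge2$ and $\gamma=2/(t+1)$, we have $g_t=(1-\gamma)g_{t-1}+\gamma(V_t-H)$. Also,
$$2\langle g_{t-1},V_t-H\rangle=\|g_{t-1}\|^2-\Delta_{t-1}+2\xi_t .$$
Expanding $\|g_t\|^2$ and multiplying by $t(t+1)/2$ gives
$$\tfrac{t(t+1)}2\|g_t\|^2=\tfrac{t(t-1)}2\|g_{t-1}\|^2-c_t(\Delta_{t-1}-2\xi_t)+\tfrac{2t}{t+1}\|V_t-H\|^2 .$$
Sum over $t$ and use $g_1=V_1-H$ to obtain
$$\sum_{t\ge2}c_t\Delta_{t-1}\le2\sum_{t\ge2}c_t\xi_t+2\sum_{t\ge1}\|V_t-H\|^2 .$$
Since $c_t\ge t/3$ for $t\ge2$, we have $\sum_tc_t\ge T^2/6$. Finally, $\sum_t\beta_tV_t=\sum_{t\ge2}\bar c_tZ_{t-1}$, so the lemma follows by convexity. ∎

The coefficient of $\|X-H\|^2$ in Lemma 2 is one. This is what will let us pass through all the scales without losing a constant factor at each of them.

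**Lemma 3 (Sampling by the gains).** Let $\tau\subseteq\Gamma$, and let $Q$ be an orthogonal projection on $\mathbb R^\tau$ of rank at most $r$. For each block $b$, put
$$\pi_b=\sum_{i\in\tau\cap b}Q_{ii},\qquad p_b=\min(1,\ \pi_b+1/n),\qquad S_b=\frac{\mathbf 1\{\omega_b\le p_b\}}{p_b}.$$
Let $S$ be the diagonal matrix on $\mathbb R^\tau$ with entries $S_{b(i)}$. Let $\alpha\in\mathbb R^\tau$ be a fixed nonnegative row vector, and let $|Q|$ be the entrywise absolute value of $Q$. Then $\mathrm ES=I$, and the following hold.

1. $\mathrm E\big\|\alpha S|Q|\big\|^2\le(r+1)\|\alpha\|^2$.
2. If a random matrix $K$ has columns with $\|K_i\|\le\alpha_i$, then $\mathrm E\|KSQ\|^2\le(e+\ln n)\|\alpha\|^2$. Here $K$ may depend on $S$.
3. The numbers $\mu_i=\mathrm E\big[S_{b(i)}\|\Lambda\rho\|/a_{b(i)}\big]$ satisfy
$$\sum_{i\in\tau}\mu_i^2\le\sum_{i\in\tau}\big\|\rho|_{b(i)^+}\big\|^2+C\,rM(\tau)\|\rho\|^2\log n .$$

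*Proof.* Let $I_b$ be the coordinate projection onto $\tau\cap b$. Then $\|I_bQ\|^2=\pi_b$ and $\sum_b\pi_b\le r$. The variables $S_b$ are independent, with mean one and variance $1/p_b-1$.

For part 1, this gives
$$\mathrm E\big\|\alpha S|Q|\big\|^2\le r\|\alpha\|^2+\sum_b(1/p_b-1)\,\pi_b\,\|\alpha I_b\|^2 .$$
Each factor $(1/p_b-1)\pi_b$ is at most one, because either $p_b=1$ or $p_b\ge\pi_b$.

For part 2, write $QSQ=\sum_bS_bQI_bQ$. The summands are independent and have operator norm at most $\min(1,\pi_b)/p_b\le1$. By (F2), $\mathrm E\|QSQ\|_{\rm op}\le e-1+\ln n$. Separating the $b$th summand gives
$$\mathrm E\big[S_b\|QSQ\|_{\rm op}\big]=\mathrm E\big[\|QSQ\|_{\rm op}\mid\omega_b\le p_b\big]\le e+\ln n .$$
Now use
$$\|KSQ\|^2\le\|KS^{1/2}\|^2\,\|S^{1/2}Q\|_{\rm op}^2\le\sum_b\|\alpha I_b\|^2\,S_b\|QSQ\|_{\rm op}.$$

For part 3, let $b=b(i)$, so that $\mu_i=\mathrm E[\|\Lambda\rho\|/a_b\mid\omega_b\le p_b]$. On the conditioning event we have $a_b^{-2}\le p_b$, because $p_b\ge1/n$. Hence
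$$\|\Lambda\rho\|^2/a_b^2\le\big\|\rho|_{b^+}\big\|^2+p_b\sum_{c\ne b}a_c^2\big\|\rho|_{c^+}\big\|^2 .$$
The gains $a_c$, $c\ne b$, are independent of $\omega_b$, and $\mathrm Ea_c^2\le4(1+\ln n)$. By Jensen's inequality,
$$\mu_i^2\le\big\|\rho|_{b^+}\big\|^2+Cp_b\|\rho\|^2\log n .$$
It remains to note that $\sum_{i\in\tau}p_{b(i)}\le M(\tau)(r+1)$. ∎

### B. Proof of Proposition 2

**Step 1: Reductions.** Consider a modified process in which, whenever (4) fails in a batch, all estimates of that batch are replaced by the true patches $\rho_i^\ell$. In this process (4) always holds, and $\mathcal T_t$ is still determined by the earlier batches. By Lemma 1, the actual and modified processes agree except with probability $\eta/(50n^3)$.

In the actual process, a step (2) never increases $\|Y_i^\ell-f\|$. Hence $\|f_i^t\|\le2\|Y\|\le4n^{3/2}\|\rho\|$, and the squared error of the output is always at most $25n^3\|\rho\|^2$. The event of disagreement thus contributes at most $\eta\mathcal E/2$. It suffices to prove the bound for the modified process, with $\eta/2$ in place of $\eta$.

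We may assume that $u\ne0$, by continuity along small constant signals. Fix a description of $u$. We may take its groups at scale $N$ to be singletons, since this preserves (a)–(c).

**Step 2: Comparison patches.** For the analysis only, we construct a patch $h_i^\ell$ at every scale and position. These patches will fit $x_o$ nearly as well as the patches of $u$ do. At the last scale they will be known to the decoder.

Fix a scale $\ell$ and a group $\tau$. Let $X,X',U,R,F_t$ be the matrices whose columns, indexed by $i\in\tau$, are the patches of $x_o,x',u,\rho$ and the estimates $f_i^t$, respectively. Put
$$\mathcal E_\tau=\nu^2\big(\|R\|^2+\|X-U\|^2\big),\qquad\text{so that}\qquad\sum_\tau\mathcal E_\tau=\nu^2\ell^D\mathcal E .$$
Let $Q$ project onto the row space of $U$. By (b), its rank is at most $r$. Call a matrix $K$ *admissible* if $K=KQ$. Equivalently, every linear relation among the columns of $U$ also holds among the columns of $K$.

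We need a deterministic matrix $B$ such that
$$X'+B\text{ is admissible},\qquad \|B\|^2\le4\mathcal E_\tau,\qquad\text{each nonzero column of }B\text{ lies in a test subspace of kind 2}. \tag{5}$$
In a cold start, take $B=0$. In a warm start, $B$ is supplied by Lemma 4 below.

Let $S^{(t)}$ be the matrix of Lemma 3 for batch $t$, and define
$$V_t=X'+B+(F_t-B)S^{(t)}Q .$$
The patches $h_i^\ell$, $i\in\tau$, are the columns of $\sum_t\beta_tV_t$. Each $V_t$ is admissible, and hence so is this average.

We compare them with a matrix $H$ inherited from the previous scale. For $\ell=1$, put $H=U$. For $\ell>1$, assemble column $i$ of $H$ from the subpatches $h^{\ell/2}_{i+\sigma\ell/2}$.

The matrix $H$ is admissible. Indeed, a linear relation among the columns of $U$ holds on each subpatch. By (a), it is then a relation within one group at scale $\ell/2$, so it also holds for the patches $h^{\ell/2}$ of that group.

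Define
$$\Phi_\ell=\ell^{-D}\,\mathrm E\sum_{i\in\Gamma}\|(x_o)_i^\ell-h_i^\ell\|^2,\qquad \Phi_{1/2}=\|x_o-u\|^2 .$$
Each patch at scale $\ell/2$ is used $2^D$ times in assembling the matrices $H$. Therefore, at every scale,
$$\mathrm E\sum_\tau\|X-H\|^2=\ell^D\,\Phi_{\ell/2}. \tag{6}$$

**Step 3: The comparison patches have cheap representations.** Put $\alpha_i=2\|\rho_i^\ell\|+\|B_i\|$, where $B_i$ is column $i$ of $B$. Then $\|\alpha\|^2\le16\mathcal E_\tau$, and (4) gives $\|f_i^t\|+\|B_i\|\le\alpha_i$.

Let $\mathcal T$ be any family that contains the subspaces of kind 2 and the lines spanned by the estimates of batch $t$. Column $i$ of $V_t-X'$ has $\|\cdot\|_{\mathcal T}$ at most $\|B_i\|+(\alpha S^{(t)}|Q|)_i$. By part 1 of Lemma 3,
$$\mathrm E\|V_t-X'\|_{\mathcal T}^2\le Cr\,\mathcal E_\tau . \tag{7}$$
By convexity, it follows that
$$\mathrm E\sum_i\|h_i^\ell-(x')_i^\ell\|_{\mathcal D_\ell}^2\le Cr\nu^2\ell^D\mathcal E . \tag{8}$$
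This bound uses nothing from the earlier scales, so its constant does not grow with $\ell$.

Let $Z_t$ be as in Lemma 2. We claim that, for $t\ge2$,
$$\mathrm E\sum_\tau\|Z_{t-1}-H\|_{\mathcal T_t}^2\le Cr\nu^2\ell^D\mathcal E . \tag{9}$$
Write $Z_{t-1}-H=(Z_{t-1}-X')-(H-X')$. The first part involves only batches before $t$, so (7) and convexity bound it. For the second part, split each column into its $2^D$ subpatches, and use the tests of kind 3 together with (8) at scale $\ell/2$. At $\ell=1$, use $\sum_\tau\|H-X'\|_{\mathcal T_t}^2=\|u-x'\|^2\le2\mathcal E$ instead.

**Step 4: The cross term in Lemma 2.** Let $g=Z_{t-1}-H$, with columns $g_i$. This matrix is admissible and is determined by the earlier batches. Decompose
$$V_t-X=\big[X'+B+(R-B)S^{(t)}Q-X\big]+(F_t-R)S^{(t)}Q .$$
Since $\mathrm ES^{(t)}=I$ and $X'+B$ is admissible, the bracket has conditional mean $XQ-X$. This is orthogonal to $g$. For the other term, $gQ=g$ and (4) give
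$$\langle g,(F_t-R)S^{(t)}Q\rangle=\sum_{i\in\tau}S^{(t)}_{ii}\langle g_i,f_i^t-\rho_i^\ell\rangle\le8\theta\sum_{i\in\tau}S^{(t)}_{ii}\frac{\|\Lambda\rho\|}{a_{b(i)}}\|g_i\|_{\mathcal T_t}.$$
Given the earlier batches, the right side has mean $8\theta\sum_{i\in\tau}\mu_i\|g_i\|_{\mathcal T_t}$. Summing part 3 of Lemma 3 over the groups and using (c), we get
$$\sum_{i\in\Gamma}\mu_i^2\le2^D\ell^D\|\rho\|^2+Cwr\ell^D\|\rho\|^2\log n\le Cwr\ell^D\mathcal E\log n .$$
The Cauchy–Schwarz inequality, (9) and $wr^2\le\kappa$ now yield
$$\mathrm E\sum_\tau\langle Z_{t-1}-H,V_t-X\rangle\le C\theta\nu\sqrt{\kappa\log n}\;\ell^D\mathcal E . \tag{10}$$

**Step 5: The quadratic term in Lemma 2.** We have
$$V_t-H=(F_t-B)S^{(t)}Q+(B-R)+(X-H).$$
The columns of $F_t-B$ have norms at most $\alpha_i$. Part 2 of Lemma 3, (5) and (6) give
$$\mathrm E\sum_\tau\|V_t-H\|^2\le\ell^D\big(C\nu^2\mathcal E\log n+3\Phi_{\ell/2}\big). \tag{11}$$

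**Step 6: Passing through the scales.** Apply Lemma 2 in each group, and use (6), (10) and (11). This gives
$$\Phi_\ell\le\Big(1+\frac{36}T\Big)\Phi_{\ell/2}+C\Big(\frac{\nu^2\log n}{T}+\theta\nu\sqrt{\kappa\log n}\Big)\mathcal E ,$$
where $C$ does not depend on $C_1$ or $C_2$. Put $\zeta=\eta/(8(L+1))$. For large $C_1$, the choices (1) imply
$$\Phi_\ell\le(1+\zeta)\Phi_{\ell/2}+\zeta\mathcal E .$$
By induction, $\Phi_\ell\le2\mathcal E$ at every scale, and each of the $L+1$ scales adds at most $3\zeta\mathcal E$. Hence
$$\Phi_N\le\|x_o-u\|^2+\eta\mathcal E/2 .$$

At scale $N$ the groups are singletons and $u\neq0$, so $Q=1$ and $S^{(t)}=1$. Therefore
$$h_i^N=(x')_i^N+\sum_t\beta_tf_i^t .$$
The output is the average of these $n$ patches after they are shifted back into place. By convexity, its expected squared error is at most $\Phi_N$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Run one round from a cold start with $\eta=\epsilon/2$. This round does not depend on $w$ or $r$. Since $0\in\mathcal S(\kappa)$, the infimum may be restricted to those $u$ with $\|x_o-u\|\le\|x_o\|$. For such $u$ we have $\mathcal E\le2\|x_o\|^2$, and Proposition 2 gives the claim. ∎

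*Proof of Corollary 1.* Put $\gamma=\epsilon/3$ and $x^{(0)}=0$. At step $t$, apply Theorem 1 with accuracy $\gamma^2$ and a fresh matrix to
$$z=x_o-(1-\gamma)x^{(t)} .$$
The measurements of $z$ are available by linearity. Set $x^{(t+1)}=(1-\gamma)x^{(t)}+\hat z$ and $e_t=\mathrm E\|x_o-x^{(t)}\|^2$.

By convexity, $\mathrm E\|z\|^2\le(1-\gamma)e_t+\gamma\|x_o\|^2$. Comparing with $u=0$ gives $e_{t+1}\le(1+\gamma^2)\mathrm E\|z\|^2$. Since $(1+\gamma^2)(2-\gamma)\le2$, induction shows that $e_t$ and $\mathrm E\|z\|^2$ never exceed $2\|x_o\|^2$.

Let $v=\sum_ju_j$ and $s=\sum_j\|u_j\|$. Choose $u=su_j/\|u_j\|$ with probability $\|u_j\|/s$, or $u=0$ if $s=0$. Then $u$ has mean $v$ and norm $s$, and $\gamma u\in\mathcal S(\kappa)$. The average of $\|z-\gamma u\|^2$ is at most $\|z-\gamma v\|^2+\gamma^2s^2$. Hence
$$e_{t+1}\le(1-\gamma)e_t+\gamma\|x_o-v\|^2+\gamma^2\big(s^2+2\|x_o\|^2\big).$$
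After $t=\lceil\gamma^{-2}\rceil$ steps we have $(1-\gamma)^t\le\gamma$, so
$$e_t\le\|x_o-v\|^2+\gamma s^2+3\gamma\|x_o\|^2 .$$
Each step uses $O(\kappa\gamma^{-6}\log^7n)$ measurements. ∎

## VIII. Proof of Theorem 2

We first supply the matrix $B$ for a warm start. The notation is that of Step 2 above.

**Lemma 4.** In a warm start, every group has a matrix $B$ that satisfies (5).

*Proof.* If $X'=U$, take $B=0$. If $U=0$, take $B=-X'$. Otherwise, define $\delta_i>0$ by
$$\delta_i^2=\|X_i'-U_i\|^2+\|X'-U\|^2/|\tau| ,$$
where subscripts denote columns. Among the vectors $U_i/\delta_i$, choose a basis of the column space of $U$ with maximal volume. Let $J$ be its index set, so that $|J|\le r$. By Cramer's rule,
$$U_i=\sum_{j\in J}c_{ji}U_j\qquad\text{with}\qquad|c_{ji}|\le\delta_i/\delta_j .$$
Define
$$B_i=\sum_{j\in J}c_{ji}X_j'-X_i' .$$
The coefficients $c_{ji}$ are linear functions of $U_i$, so $X'+B$ is admissible. Each $B_i$ lies in the span of at most $r+1$ patches of $x'$. Finally,
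$$B_i=\sum_{j\in J}c_{ji}(X_j'-U_j)-(X_i'-U_i),$$
so $\|B_i\|\le\nu\delta_i$. Therefore $\|B\|^2\le2\nu^2\|X'-U\|^2\le4\mathcal E_\tau$. ∎

*Proof of Theorem 2.* Start from the estimate $0$ and run $m+1$ warm rounds with $\kappa=wr^2$, each starting from the previous output. Use $\eta=1/4$ in the first $m$ rounds and $\eta=\epsilon/3$ in the last. The matrices of all rounds are drawn independently in advance and stacked to form $A$. Proposition 2 therefore applies to each round conditionally on the earlier ones.

Let $\Delta=\inf_{u\in\mathcal S(w,r)}\|x_o-u\|^2$, and let $e_j$ be the expected squared error after $j$ rounds. Then $e_0=\|x_o\|^2$, and $e_{j+1}\le\frac54\Delta+\frac14e_j$ for $j<m$. Hence
$$e_m\le\tfrac53\Delta+4^{-m}\|x_o\|^2 .$$
The last round gives
$$e_{m+1}\le\Big(1+\frac\epsilon3\Big)\Delta+\frac\epsilon3e_m\le(1+\epsilon)\Delta+4^{-m}\|x_o\|^2 .$$
The measurement count and the running time follow from Proposition 2 with $\nu=r+1$. ∎

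## IX. Conclusion

Patch complexity is a substitute for Kolmogorov complexity that covers sparsity, low rank, piecewise regularity and repetition at unknown positions. With suitably weighted random measurements, one polynomial-time decoder competes with every signal of a given patch complexity, up to an additive expected error. For fixed accuracy, the number of measurements is proportional to that complexity up to logarithmic factors. For bounded rank, the guarantee becomes relative, up to an exponentially small term.

Three questions remain open here. The first is whether the relative guarantee can be reached in time polynomial in the rank. The second is whether the column gains are needed, or whether the i.i.d. Gaussian matrices of [1] would do. The third is how far the factor $\log^7n$ can be lowered; at its present size, the scheme undersamples only for very large $n$.

## References

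[1] S. Jalali and A. Maleki, "Minimum complexity pursuit," arXiv:1110.3561.

[2] S. Jalali, A. Maleki and R. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," arXiv:1208.5814.

[3] D. Donoho, H. Kakavand and J. Mammen, "The simplest solution to an underdetermined system of linear equations," arXiv:cs/0702105.

[4] S. Jalali and H. V. Poor, "Universal compressed sensing," arXiv:1406.7807.

[5] J. Zhu, D. Baron and M. F. Duarte, "Recovery from linear measurements with complexity-matching universal signal estimation," arXiv:1204.2611.

[6] S. Beygi, S. Jalali, A. Maleki and U. Mitra, "An efficient algorithm for compression-based compressed sensing," arXiv:1704.01992.

[7] W. Dong, G. Shi, X. Li, Y. Ma and F. Huang, "Compressive sensing via nonlocal low-rank regularization," *IEEE Trans. Image Process.*, 2014.

[8] C. Metzler, A. Maleki and R. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, 2016.

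[9] A. Gilbert, Y. Li, E. Porat and M. Strauss, "Approximate sparse recovery: optimizing time and measurements," *SIAM J. Comput.*, 2012.

[10] K. Clarkson and D. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

[11] D. Kressner, B. Vandereycken and R. Voorhaar, "Streaming tensor train approximation," *SIAM J. Sci. Comput.*, 2023.

[12] T. Kociumaka, G. Navarro and N. Prezza, "Towards a definitive compressibility measure for repetitive sequences," arXiv:1910.02151.

[13] G. Fici, N. Prezza and R. Venturini, "Adaptive learning of compressible strings," arXiv:2011.07143.

[14] A. Andoni, R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling," *FOCS*, 2011.

[15] P. Drineas, M. Mahoney and S. Muthukrishnan, "Relative-error CUR matrix decompositions," *SIAM J. Matrix Anal. Appl.*, 2008.

[16] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

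[17] L. Trevisan, M. Tulsiani and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[18] E. Kushilevitz and Y. Mansour, "Learning decision trees using the Fourier spectrum," *SIAM J. Comput.*, 1993.

[19] A. Bakshi et al., "Learning the closest product state," *STOC*, 2025.

[20] A. Barron, A. Cohen, W. Dahmen and R. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, 2008.

[21] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

[22] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

[23] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[24] J. Håstad, R. Impagliazzo, L. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.
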